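# Second-Order Optimal Best Arm Identification under Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed-confidence Best Arm Identification (BAI) with Bernoulli arms under $\epsilon$-global Differential Privacy (DP). Let $\delta$ be the risk and $L=\log(1/\delta)$. Jourdan and Azize [2025] proved that about $T^\star_\epsilon L$ samples are necessary, and gave an algorithm that is asymptotically within a factor $8$ of this bound. We determine the expected sample complexity up to an additive $O(\log\log L)$. First, we show that on every instance, every private algorithm needs a further $P^\star_\epsilon\log L$ samples. The coefficient $P^\star_\epsilon$ is explicit, and it is positive whenever privacy changes the characteristic time. Second, we show that on most instances, not knowing the means costs another $\frac12T^\star_\epsilon\log L$ samples. Third, we match both bounds. In particular, a single algorithm has leading constant exactly $T^\star_\epsilon$ on every instance with a unique best arm, and the optimal second-order term on almost every instance. The ratio of the second-order coefficient to the first equals $1/2$ for large $\epsilon$. For small $\epsilon$, it equals $1$ with two arms and can reach $3/2$ with three or more.

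## 1 Introduction

In fixed-confidence BAI, a learner samples $K$ unknown distributions until it can name the one with the largest mean, with error probability at most $\delta$. Without privacy, the optimal expected number of samples is asymptotically a characteristic time multiplied by $L=\log(1/\delta)$ [Garivier and Kaufmann, 2016].

When each sample is the response of a person, the allocation and the duration of the experiment can disclose that response. Global DP [Dwork et al., 2006] limits this disclosure. After the work of Azize et al. [2023, 2024], Jourdan and Azize [2025] identified a private characteristic time $T^\star_\epsilon(\mu)$ and proved the lower bound $T^\star_\epsilon(\mu)\log(1/(3\delta))$. For distinct means, their DP-TT algorithm with default parameters satisfies $\limsup_{\delta\to0}\mathbb E_\mu[\tau]/L\le8T^\star_\epsilon(\mu)$.

Both bounds can be improved. The factor $8$ can be removed, and the lower bound misses an unbounded term caused by privacy. We compute this term exactly. Earlier work is reviewed in Appendix B.

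**Contributions.** The results hold for all $K\ge2$ and all $\epsilon>0$.

**1. Second-order lower bounds.** We define a coefficient $P^\star_\epsilon(\mu)\in[0,T^\star_\epsilon(\mu)]$. Up to $O(\log\log L)$, every algorithm needs $T^\star_\epsilon L+P^\star_\epsilon\log L$ samples on every instance, and $\frac12T^\star_\epsilon\log L$ more outside a set of vanishing measure (Theorem 2).

**2. A private stopping rule with a sharp threshold.** Our rule reuses the samples spent on learning the allocation, and it tests after every new observation of a challenger without splitting the privacy budget. Its threshold has the optimal coefficient of $\log L$ (Theorem 4 and Lemma 6).

**3. A second-order optimal algorithm.** On an open set of instances of full measure, our algorithm DP-PE satisfies
$$\mathbb E_\mu[\tau]\le T^\star_\epsilon(\mu)L+\Big(P^\star_\epsilon(\mu)+\tfrac12T^\star_\epsilon(\mu)\Big)\log L+O(\log\log L).$$
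On every instance with a unique best arm, it uses $T^\star_\epsilon(\mu)L+O(\log L)$ samples in expectation. A variant tuned to one instance matches the first lower bound at that instance (Theorem 7).

## 2 Background: Best Arm Identification under Differential Privacy

**BAI under Fixed Confidence.** Arm $i\in[K]$ yields independent Bernoulli rewards with mean $\mu_i\in(0,1)$. Let $\Theta$ be the set of $\mu\in(0,1)^K$ with a unique best arm $a^\star=a^\star(\mu)$. An algorithm $\pi$ pulls arms sequentially, stops after $\tau$ pulls and recommends $\hat a$. It is *$\delta$-correct* if, on every instance, it stops with a suboptimal recommendation with probability at most $\delta$.

**DP for BAI.** The *transcript* is $O=(a_1,\dots,a_\tau,\hat a)$. Let $\Pr[\pi(r)=o]$ be the probability of the transcript $o$ when the successive rewards are fixed to $r=(r_1,r_2,\dots)$. As in Jourdan and Azize [2025], $\pi$ is *$\epsilon$-global DP* if
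$$\Pr[\pi(r)=o]\le e^\epsilon\Pr[\pi(r')=o]$$
for all $o$ and all $r,r'$ that differ in one entry. We write $\Pi_{\epsilon,\delta}$ for the set of $\delta$-correct, $\epsilon$-global DP algorithms.

**Notation.** We set
$$L=\log(1/\delta),\qquad h=(\log L)^2,\qquad w=h\sqrt L,\qquad\psi_u(\theta)=\log(1-u+ue^\theta).$$
The Bernoulli relative entropy is $\mathrm{kl}$, and $\operatorname{logit}x=\log\frac x{1-x}$. The mass function of the binomial law with parameters $(N,x)$ is $\beta_{N,x}$. The law $\mathrm{Lap}(s)$ has density $e^{-|z|/s}/(2s)$. Norms are sup norms. Asymptotic statements refer to $\delta\to0$ with $K$ and $\epsilon$ fixed.

## 3 Lower Bounds on the Expected Sample Complexity

The private divergence of Azize et al. [2025] is $d_\epsilon(x,u)=\inf_z\{\epsilon|x-z|+\mathrm{kl}(z,u)\}$. Its closed form [Jourdan and Azize, 2025, Lemma 3] can be written
$$d_\epsilon(x,u)=\max_{|\theta|\le\epsilon}\{\theta x-\psi_u(\theta)\}.\tag{1}$$
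The maximizer $\theta(x,u)$, which we call the *tilt*, is $\operatorname{logit}x-\operatorname{logit}u$ clipped to $[-\epsilon,\epsilon]$. By Theorem 4 of the same paper,
$$T^\star_\epsilon(\mu)^{-1}=\max_{p}\min_{a\ne a^\star}W_a(\mu,p),\qquad W_a(\mu,p)=\min_{u\in[\mu_a,\mu_{a^\star}]}\{p_{a^\star}d_\epsilon(\mu_{a^\star},u)+p_ad_\epsilon(\mu_a,u)\},\tag{2}$$
where $p$ ranges over probability vectors. The next lemma restates the optimality conditions of Garivier and Kaufmann [2016] and Jourdan and Azize [2025], and adds Lipschitz continuity.

**Lemma 1.** *For $\mu\in\Theta$, there are unique $n_i=n_i(\mu)>0$, $i\in[K]$, and $u_a=u_a(\mu)\in(\mu_a,\mu_{a^\star})$, $a\ne a^\star$, such that*
$$n_{a^\star}d_\epsilon(\mu_{a^\star},u_a)+n_ad_\epsilon(\mu_a,u_a)=1\quad\text{for all }a\ne a^\star,\tag{3a}$$
$$n_{a^\star}\partial_ud_\epsilon(\mu_{a^\star},u_a)+n_a\partial_ud_\epsilon(\mu_a,u_a)=0\quad\text{for all }a\ne a^\star,\tag{3b}$$
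$$\sum_{a\ne a^\star}d_\epsilon(\mu_{a^\star},u_a)/d_\epsilon(\mu_a,u_a)=1.\tag{3c}$$
*They are locally Lipschitz in $\mu$, and $n_i>1/\epsilon$. With $y_a=1/d_\epsilon(\mu_a,u_a)$, we have $T^\star_\epsilon(\mu)=\sum_in_i=\sum_{a\ne a^\star}y_a$, and*
$$\sum_{a\ne a^\star}y_a\big(N_{a^\star}d_\epsilon(\mu_{a^\star},u_a)+N_ad_\epsilon(\mu_a,u_a)\big)=\sum_iN_i\qquad\text{for all }N\in\mathbb R^K.\tag{4}$$

In the comparison between $a^\star$ and $a$, call an arm $i\in\{a^\star,a\}$ *saturated* if $|\theta(\mu_i,u_a)|=\epsilon$. Define
$$r_a=\min\big\{K-1,\ \text{number of saturated arms in }\{a^\star,a\}\big\},\qquad P^\star_\epsilon(\mu)=\frac12\sum_{a\ne a^\star}y_ar_a.$$

**Theorem 2.** *Let $Q\subset\Theta$ be compact. There are $C,\delta_0>0$ such that the following holds for all $\delta\le\delta_0$ and all $\pi\in\Pi_{\epsilon,\delta}$.*

*(i) For every $\mu\in Q$,*
$$\mathbb E_\mu[\tau]\ge T^\star_\epsilon(\mu)L+P^\star_\epsilon(\mu)\log L-C\log\log L.$$

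*(ii) For every $\mu\in Q$ outside a set of Lebesgue measure at most $C/(\log L)^2$,*
$$\mathbb E_\mu[\tau]\ge T^\star_\epsilon(\mu)L+\Big(P^\star_\epsilon(\mu)+\tfrac12T^\star_\epsilon(\mu)\Big)\log L-C\log\log L.$$

**Comments.** (a) Part (i) applies even to algorithms designed for $\mu$. If $P^\star_\epsilon(\mu)=0$, then (3a)–(3c) are the non-private optimality conditions, so $T^\star_\epsilon(\mu)$ is the non-private characteristic time. Hence, whenever privacy changes the first-order term, no algorithm is within an additive constant of $T^\star_\epsilon L$.

(b) The gap $\operatorname{logit}\mu_{a^\star}-\operatorname{logit}\mu_a$ forces $r_a=0$ when it is at most $\epsilon$, and $r_a\ge1$ when it is at least $2\epsilon$. For a fixed two-armed instance, the coefficient in (ii) is therefore $\frac12T^\star_\epsilon$ for large $\epsilon$ and $T^\star_\epsilon$ for small $\epsilon$.

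(c) Let $K\ge3$ and $\mu=(p,q,\dots,q)$ with $p>q$. By symmetry, all the $u_a$ are equal. By (1), $d_\epsilon(x,u)/\epsilon\to|x-u|$ uniformly as $\epsilon\to0$, so (3c) gives $u_a\to p-(p-q)/K$. For small $\epsilon$, all the $r_a$ thus equal $2$ in a neighborhood of $\mu$, and the coefficient is $\frac32T^\star_\epsilon$.

**Proof Sketch and Techniques.** Each comparison has an evidence statistic $\Lambda_a$ that is linear in the reward sums. An efficient algorithm must stop with every $\Lambda_a$ within $h$ of $L$. Given the other sums, its transcript therefore locates a reward sum to precision $h$, although that sum fluctuates on the scale $\sqrt L$.

For a saturated arm, privacy forces about $\sqrt L$ neighboring values of the sum to contribute just as much to the error probability under the alternative. This costs $\frac12\log L$. A third arm supplies a second equation, which locates both sums of the comparison and can double the cost. Part (ii) adds a volume argument: about $\sqrt L$ distinguishable instances share the same alternative, so they also share its error budget. The proof is in Appendix C.

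## 4 Private Stopping Rule

**Mean Estimator.** Let $S_i(m)$ be the sum of the first $m$ rewards of arm $i$, and let $k=\lfloor\sqrt{L/\epsilon}\rfloor$. A pilot phase pulls each arm $k^2$ times. Since $n_i>1/\epsilon$, this never exceeds the optimal allocation.

Let $J_i$ be the integer nearest to $S_i(k^2)/k+Z_i$, with independent $Z_i\sim\mathrm{Lap}(1)$. Set
$$\hat\mu_i=J_i/k,\qquad\xi_i=J_i-S_i(k^2)/k,\qquad\tilde S_i(m)=S_i(m)+\xi_i/\epsilon\quad(m\ge k^2).\tag{5}$$
Releasing $J_i$ uses a budget of $1/k$. For fixed $J_i$, a pilot reward has weight $1-1/(k\epsilon)$ in $\tilde S_i$, which matches its remaining budget. Yet $\tilde S_i$ differs from $S_i$ only by noise of constant order.

**Plans.** A *plan* is a point $x\in\Theta\cap(k^{-1}\mathbb Z)^K$ with $T^\star_\epsilon(x)\le L$. Its *leader* $\ell=a^\star(x)$ is pulled $N=\lceil Ln_\ell(x)\rceil$ times in total. For a challenger $a\ne\ell$, define
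$$\alpha=\theta(x_\ell,u_a(x)),\qquad\gamma=-\theta(x_a,u_a(x)),\qquad I_a(x)=\{m\in\mathbb N:m\ge k^2,\ |m-Ln_a(x)|\le w\},$$
$$\Psi_m(v)=N\psi_v(\alpha)+m\psi_v(-\gamma),\qquad\Psi^\star_m=\max_{v\in[0,1]}\Psi_m(v).$$
Both $\alpha$ and $\gamma$ lie in $(0,\epsilon]$. Three more quantities depend on the number of arms. Below, $Z\sim\mathrm{Lap}(1)$ is drawn once for all challengers.

| | $V$ | $\vartheta$ | $\kappa$ |
|---|---|---|---|
| $K=2$ | $\tilde S_\ell(N)$ | $\max\{\alpha,\gamma\}/\epsilon$ | $1$ |
| $K\ge3$ | $\tilde S_\ell(N)+Z/\epsilon$ | $\gamma/\epsilon$ | $\min\{\epsilon w,(1-\alpha^2/\epsilon^2)^{-1}\}$ |

We use $1/0=\infty$, and we suppress the dependence of these quantities on $(x,a)$.

**Elimination Rule.** Let $X_m=\alpha V-\gamma\tilde S_a(m)-\Psi^\star_m$. Draw an independent logistic variable $\zeta_a$, so that $\mathbb P(e^{\zeta_a}>t)=1/(1+t)$. Given a threshold $\chi_a(x)$, arm $a$ is eliminated at the first count $m\in I_a(x)$ such that
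$$\sum_{j\in I_a(x),\,j\le m}\exp\Big(\frac{X_j-\chi_a(x)}\vartheta\Big)\ge e^{\zeta_a}.\tag{6}$$
This rule has the same law as AboveThreshold with Gumbel noise, studied by Durfee [2023]. Algorithm 1 in Section 5, called DP-PE, applies it to each challenger in turn.

We also use a *tuned* variant DP-PE$(\mu)$, for a given $\mu\in\Theta$. It has no pilot phase ($k=0$ and $\xi_i=0$), and its only plan is $\hat\mu=\mu$.

**Privacy Analysis.** Changing one reward multiplies a final segment of the terms in (6) by a common factor. This is why the rule can use the whole budget (Appendix D).

**Lemma 3.** *DP-PE and DP-PE$(\mu)$ are $\epsilon$-global DP.*

**Calibration of the Stopping Threshold.** For $v\in[0,1]$, let $z=ve^{-\gamma}/(1-v+ve^{-\gamma})$ and
$$G_{a,m}(x,v)=\kappa\,e^{\Psi_m(v)-\Psi^\star_m}\min\Big\{1,\Big(2+\frac1{\gamma(1-\vartheta)}\Big)\max_s\beta_{m-k^2,z}(s)\Big\}.\tag{7}$$
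The *block* $\mathcal B_a(x)$ is the set of plans $x'$ with the same leader $\ell$ as $x$ that agree with $x$ outside $\{\ell,a\}$ and satisfy $\lfloor hx'_i\rfloor=\lfloor hx_i\rfloor$ for $i\in\{\ell,a\}$. Set
$$M_a(x)=1+\sup_{v\in[0,1]}\sum_{x'\in\mathcal B_a(x)}\sum_{m\in I_a(x')}G_{a,m}(x',v),\qquad\chi_a(x)=L+\log\big(2K(h+1)^2M_a(x)\big).\tag{8}$$

**Theorem 4.** *With the thresholds (8), DP-PE and DP-PE$(\mu)$ are $\delta$-correct on all Bernoulli instances.*

**Threshold Scaling.** Call $\mu\in\Theta$ *regular* if there is $c>0$ such that, for every $a\ne a^\star$,
$$|u_a(x)-u_a(x')|\ge c|x_a-x'_a|$$
whenever $x,x'$ are close enough to $\mu$ and differ only in coordinate $a$.

**Lemma 5.** *The regular instances form an open subset of $\Theta$ of full Lebesgue measure. If $K=2$, every instance in $\Theta$ is regular.*

**Lemma 6.** *Fix $\mu\in\Theta$ and $a\ne a^\star$. Uniformly over plans $x$ with $\|x-\mu\|\le1/h$,*
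$$L\le\chi_a(x)\le L+\Big(\frac{r_a(\mu)}2+\iota\Big)\log L+O(\log\log L).$$
*Here $\iota=0$ for DP-PE$(\mu)$. For DP-PE, $\iota=1/2$ if $\mu$ is regular and $\iota=1$ otherwise.*

## 5 Plan-and-Eliminate Sampling Rule

> **Algorithm 1: Differentially Private Plan-and-Eliminate (DP-PE).**
>
> 1. If $L<3$ or $k\epsilon<1$, abort.
> 2. Run the pilot phase and compute $x=\hat\mu$. If $x$ is not a plan, abort.
> 3. Pull the leader $\ell$ until it has $N$ pulls, and compute $V$. If $K\ge3$ and $|V-Nx_\ell|>w$, abort.
> 4. For each $a\ne\ell$ in turn, pull $a$ until (6) holds. If (6) still fails at the last count in $I_a(x)$, abort.
> 5. Stop and recommend $\ell$.
>
> **On abort,** run rounds $j=1,2,\dots$ on fresh samples. In round $j$, pull each arm $2^j$ times, add $\mathrm{Lap}(1/\epsilon)$ noise to its sum and divide by $2^j$. Recommend an arm once its estimate exceeds all the others by more than $2\varrho_j$, where $\varrho_j=\sqrt{L_j/2^{j+1}}+L_j/(\epsilon2^j)$ and $L_j=\log(12Kj^2/\delta)$.

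DP-PE$(\mu)$ aborts if $L<3$, and otherwise starts at Step 3 with $x=\mu$.

**Upper Bound on the Expected Sample Complexity.** The following theorem is proved in Appendix G.

**Theorem 7.** *For all $\epsilon>0$ and $\delta\in(0,1)$, DP-PE belongs to $\Pi_{\epsilon,\delta}$. For every regular $\mu$, it satisfies*
$$\mathbb E_\mu[\tau]\le T^\star_\epsilon(\mu)L+\Big(P^\star_\epsilon(\mu)+\tfrac12T^\star_\epsilon(\mu)\Big)\log L+O(\log\log L).$$
*For every other $\mu\in\Theta$, the bound holds with $1$ in place of $\frac12$. For every $\mu\in\Theta$, DP-PE$(\mu)$ belongs to $\Pi_{\epsilon,\delta}$ and satisfies the bound at $\mu$ with $0$ in place of $\frac12$.*

**Corollary 8.** *For every $\mu\in\Theta$,*
$$\inf_{\pi\in\Pi_{\epsilon,\delta}}\mathbb E_\mu[\tau]=T^\star_\epsilon(\mu)L+P^\star_\epsilon(\mu)\log L+O(\log\log L).$$
*Moreover, every family of algorithms $\pi_\delta\in\Pi_{\epsilon,\delta}$ satisfies, for almost every $\mu$,*
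$$\limsup_{\delta\to0}\frac{\mathbb E_\mu[\tau]-T^\star_\epsilon(\mu)L}{\log L}\ge P^\star_\epsilon(\mu)+\tfrac12T^\star_\epsilon(\mu),$$
*and DP-PE attains equality for almost every $\mu$.*

*Proof.* The first claim combines Theorems 2(i) and 7. For the second, take $L=e^j$ with $j\in\mathbb N$. The measures of the exceptional sets in Theorem 2(ii) are summable, so the Borel–Cantelli lemma applies on each compact set. Equality for DP-PE follows from Theorem 7 and Lemma 5. ∎

**Comparison with Jourdan and Azize [2025].** Their Theorem 7 bounds $\limsup\mathbb E_\mu[\tau]/L$ by $2(1+\eta)T^\star_{\epsilon,\beta}$ when all means are distinct. Here $\eta>0$ controls their batches, and $T^\star_{\epsilon,\beta}\ge T^\star_\epsilon$ corresponds to a fixed sampling proportion $\beta$ for the best arm. Our Theorem 7 removes these three losses and allows ties among suboptimal arms. It also identifies the next term. On the other hand, the sampling rule of DP-TT does not use $\delta$, whereas ours does.

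## 6 Conclusion

The second-order term of private BAI has two parts. Learning the instance costs $\frac12T^\star_\epsilon\log L$. Privacy costs $P^\star_\epsilon\log L$, with a coefficient that jumps when a tilt reaches $\pm\epsilon$. It remains open whether the remainder can be reduced to $O(1)$, and what replaces $P^\star_\epsilon$ for other reward distributions.

## A Outline and Notation

Appendix B discusses related work and limitations. Appendix C proves Theorem 2, and Appendix D proves Lemma 3. Appendix E proves Theorem 4 and Lemma 6. Appendix F, which uses none of the other proofs, establishes Lemmas 1 and 5 and an identifiability lemma. Appendix G proves Theorem 7.

When $\mu$ is fixed, we relabel the arms so that $a^\star=1$, and write
$$d=d_\epsilon,\qquad A(u)=d(\mu_1,u),\qquad B_a(u)=d(\mu_a,u).$$
The positive constants $c,C$ may change from line to line. They depend on $K$, on $\epsilon$, and on the instance or compact set under study. They never depend on $\delta$ or on the algorithm. Except in the proofs of privacy and correctness, $L$ is assumed large in terms of the same quantities.

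## B Related Work and Limitations

**Private sequential testing.** Clipped likelihood ratios in private testing go back to Canonne et al. [2019]. Michel et al. [2025] study a private sequential probability ratio test. For two simple hypotheses, Jacobsen et al. [2026] show that the general form of $d_\epsilon$ is the optimal growth rate of private e-values. Their fixed-sample construction loses a logarithmic term, and their lower bound on stopping times is of first order. Theorem 2(i) shows that a logarithmic loss is unavoidable in our problem.

**Private and batched BAI.** Chen et al. [2026] treat the fixed-budget setting, which has a different complexity. Our fallback procedure is a simplified form of the doubling scheme of Sajed and Sheffet [2019]. Estimating the allocation from a pilot phase is familiar from batched BAI [Jin et al., 2023].

**Second-order terms.** A cost of order $\log L$ for an unknown alternative is classical for non-private open-ended tests, as is its coefficient $1/2$ [Lorden, 1973; Pollak and Siegmund, 1975; Pollak, 1978]. Our term $\frac12T^\star_\epsilon\log L$ is its counterpart, and our volume argument is in the spirit of Rissanen [1984]. The binomial factor in (7) follows the idea of Bahadur and Rao [1960]. We know of no earlier counterpart of $P^\star_\epsilon$.

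**Limitations.** Privacy and correctness hold for every $\delta$. The sample complexity bounds are asymptotic, with remainders that depend on $(\mu,\epsilon,K)$. We report no experiments and claim no improvement at moderate $\delta$. On the null set of non-regular instances, our bound on the second-order coefficient of DP-PE is larger by $T^\star_\epsilon/2$.

## C Lower Bound

By compactness, we may assume that $Q$ is one of the cubes of Lemma 13, with best arm $1$. On $Q$, the quantities $n_i$, $y_a$ and $|\theta(\mu_i,u_a)|$ for $i\in\{1,a\}$ are bounded above and away from zero.

Fix $\pi\in\Pi_{\epsilon,\delta}$. In this appendix, $N_i$ and $S_i$ are the count and the reward sum of arm $i$ at stopping. For $a\ne1$ and $v\in(0,1)$, let $\mu^{a,v}$ be $\mu$ with coordinates $1$ and $a$ replaced by $v$. Let $F_a(v)=N_1A(v)+N_aB_a(v)$, and define
$$\Lambda_{a,v}=\sum_{i\in\{1,a\}}\big[\theta(\mu_i,v)S_i-N_i\psi_v(\theta(\mu_i,v))\big]=F_a(v)+\sum_{i\in\{1,a\}}\theta(\mu_i,v)(S_i-N_i\mu_i).\tag{9}$$
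Write $\Lambda_a=\Lambda_{a,u_a}$. If $\mathbb E_\mu[\tau]<\infty$, Wald's identity and (4) give
$$\mathbb E_\mu[\tau]=\sum_{a\ne1}y_a\mathbb E_\mu[\Lambda_a].\tag{10}$$

### C.1 Change of Measure for a Single Transcript

For a transcript $o$, let $f_o(s)$ be the average of $\Pr[\pi(r)=o]$ over the binary sequences $r$ whose per-arm sums along $o$ equal $s$. Then
$$\mathbb P_x(O=o,S=s)=f_o(s)\prod_i\beta_{N_i,x_i}(s_i).\tag{11}$$
Flipping a uniformly chosen zero of arm $i$ maps the uniform law on sequences with sums $s$ to the uniform law on sequences with sums $s+e_i$. Privacy therefore gives
$$e^{-\epsilon}f_o(s)\le f_o(s+e_i)\le e^\epsilon f_o(s).\tag{12}$$
The next lemma is a pointwise form of the coupling bound of Jourdan and Azize [2025].

**Lemma 9.** *For every $o$, we have $\mathbb E_\mu[e^{-\Lambda_{a,v}};O=o]\le\mathbb P_{\mu^{a,v}}(O=o)$. Moreover, $\mathbb P_{\mu^{a,v}}(\hat a=1)\le\delta$.*

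*Proof.* Let $f\ge0$ on $\{0,\dots,m\}$ satisfy (12). Let $\theta=\theta(x,v)$ and $\operatorname{logit}z=\operatorname{logit}v+\theta$. We claim that
$$\sum_sf(s)\beta_{m,v}(s)=\sum_sf(s)e^{-\theta s+m\psi_v(\theta)}\beta_{m,z}(s)\ge\sum_sf(s)e^{-\theta s+m\psi_v(\theta)}\beta_{m,x}(s).$$
The equality is exponential tilting. If $|\theta|<\epsilon$, then $z=x$. If $\theta=\epsilon$, then $z\le x$ and $f(s)e^{-\theta s}$ is nonincreasing, so stochastic ordering gives the inequality. The case $\theta=-\epsilon$ is symmetric. Applying the claim to (11), in coordinate $1$ and then in coordinate $a$, proves the first statement.

The point $\mu^{a,v}$ is a limit of instances in $\Theta$ whose best arm is not $1$. Since (11) is continuous in $x$, Fatou's lemma gives the second statement. ∎

### C.2 Localization of Efficient Algorithms

Say that $\pi$ is *efficient at $\mu$* if $\mathbb E_\mu[\tau]\le T^\star_\epsilon(\mu)(L+2\log L)$. Let $\mathcal E$ be the event that $\hat a=1$ and, for all $i\in[K]$ and $b\ne1$,
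$$|S_i-N_i\mu_i|\le w,\qquad|\Lambda_b-L|\le h,\qquad\Lambda_{b,\,u_b\pm L^{-1/2}}\ge L-h.$$

**Lemma 10.** *If $\pi$ is efficient at $\mu\in Q$, then $\mathbb P_\mu(\mathcal E)\ge1-C/\log L$. There is a constant $C_0$ such that, on $\mathcal E$, the transcript belongs to*
$$\mathcal O(\mu)=\{o:\hat a=1,\ \|N-Ln(\mu)\|\le C_0w\}.$$

*Proof.* Lemma 9 gives
$$\mathbb E_\mu[e^{-\Lambda_{b,v}}]\le1,\qquad\mathbb E_\mu[e^{L-\Lambda_{b,v}};\hat a=1]\le1.\tag{13}$$
Using $t_+\le e^t$, we get
$$\mathbb E_\mu(L-\Lambda_b)_+\le\mathbb E_\mu[(L-\Lambda_b)_+;\hat a=1]+L\delta+\mathbb E_\mu(-\Lambda_b)_+\le3.$$
Together with (10) and efficiency, this gives $\mathbb E_\mu|\Lambda_b-L|\le C\log L$. Hence $\mathbb P_\mu(|\Lambda_b-L|>h)\le C/\log L$.

Optional stopping gives $\mathbb E_\mu(S_i-N_i\mu_i)^2\le\mathbb E_\mu[\tau]\le CL$, so $\mathbb P_\mu(|S_i-N_i\mu_i|>w)\le C/h^2$. Finally, $\mathbb P_\mu(\hat a\ne1)\le\delta$, and (13) gives $\mathbb P_\mu(\hat a=1,\Lambda_{b,v}<L-h)\le e^{-h}$. This proves the first claim.

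On $\mathcal E$, (9) gives $|F_b(u_b)-L|\le Cw$, so $\tau\le CL$ by (4). Since the tilt is locally Lipschitz, (9) also gives
$$F_b(u_b\pm L^{-1/2})-F_b(u_b)\ge-Ch.$$
The derivative $F'_b$ is $CL$-Lipschitz near $u_b$, so $|F'_b(u_b)|\le Cw$. Thus $(N_1,N_b)/L$ solves the linear system (3a)–(3b) up to $Cw/L$. The determinant $AB'_b-A'B_b$ of this system is bounded away from zero, which proves the second claim. ∎

### C.3 The Cost of Saturation

Define $q_a(\mu)=\mathbb P_{\mu^{a,u_a}}(O\in\mathcal O(\mu))$. By Lemma 9, $q_a(\mu)\le\delta$.

**Lemma 11.** *For $\mu\in Q$ and $a\ne1$, we have $\mathbb E_\mu[e^{-\Lambda_a};\mathcal E]\le C(h^2/\sqrt L)^{r_a}q_a(\mu)$.*

*Proof.* If $r_a=0$, this follows from Lemmas 9 and 10. Otherwise, choose a set $I\subset\{1,a\}$ of $r_a$ saturated arms, with tilts $\sigma_i\epsilon$, $\sigma_i\in\{\pm1\}$. Fix $o\in\mathcal O(\mu)$ and the sums $(s_i)_{i\notin I}$. On the resulting slice of vectors $s$, put
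$$\omega(s)=\mathbb P_\mu(O=o,S=s)\,e^{-\Lambda_a(o,s)}.$$

*At most $Ch^{r_a}$ points of the slice lie in $\mathcal E$.* If $r_a=1$, this follows from $|\Lambda_a-L|\le h$, because the tilts are bounded away from zero. If $r_a=2$, then $K\ge3$ and we can choose $b\notin\{1,a\}$. The condition $|\Lambda_b-L|\le h$ leaves at most $Ch$ values of $s_1$. For each of them, $|\Lambda_a-L|\le h$ leaves at most $Ch$ values of $s_a$.

*Each such point carries at most a fraction $C(h/\sqrt L)^{r_a}$ of the weight of the slice.* For $i\in I$, moving from $s$ to $s-\sigma_ie_i$ multiplies $e^{-\Lambda_a}$ by $e^\epsilon$. By (12), it multiplies $f_o$ by at least $e^{-\epsilon}$. Since $N_i\ge cL$, it multiplies the binomial factor by at least $1-Ch/\sqrt L$, as long as $|s_i-N_i\mu_i|\le2w$. Hence, for $s$ in $\mathcal E$,
$$\omega\Big(s-\sum_{i\in I}j_i\sigma_ie_i\Big)\ge c\,\omega(s)\qquad\text{for all integers }0\le j_i\le\sqrt L/h.$$
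There are at least $(\sqrt L/h)^{r_a}$ such shifts, which proves the claim.

Multiply the two estimates, sum over the slices and over $o\in\mathcal O(\mu)$, and apply Lemma 9. ∎

### C.4 The Cost of Not Knowing the Instance

**Lemma 12.** *For $a\ne1$, we have $\int_Qq_a(\mu)\,\mathrm d\mu\le C\delta h^2/\sqrt L$.*

*Proof.* Let $\mathcal V=(0,1)\cap L^{-1/2}\mathbb Z$. For $0\le s\le m\le CL$, the function $v\mapsto s\log v+(m-s)\log(1-v)$ has second derivative $O(L)$ on compact subintervals of $(0,1)$. Its value at $u_a(\mu)$ therefore exceeds the larger of its values at the two adjacent points of $\mathcal V$ by at most $C$. By (11),
$$q_a(\mu)\le C\sum_{v\in\mathcal V}\sum_{o:\hat a=1}\mathbb P_{\mu^{a,v}}(O=o)\,\mathbf 1\big\{o\in\mathcal O(\mu),\ |u_a(\mu)-v|\le L^{-1/2}\big\}.$$
Fix all coordinates of $\mu$ except $(\mu_1,\mu_a)$. Then $\mu^{a,v}$ is fixed. By Lemma 13, for given $(o,v)$, the pairs $(\mu_1,\mu_a)$ at which the indicator equals one form a set of diameter at most $Ch/\sqrt L$. Its area is at most $Ch^2/L$.

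Integrate over $(\mu_1,\mu_a)$, and use Lemma 9 and $|\mathcal V|\le\sqrt L$. Integrating over the other coordinates finishes the proof. ∎

### C.5 Proof of Theorem 2

Suppose that $1\le\Gamma\le L$ and that $q_a(\mu)\le\delta/\Gamma$ for all $a\ne1$. We show that
$$\mathbb E_\mu[\tau]\ge T^\star_\epsilon(\mu)(L+\log\Gamma)+P^\star_\epsilon(\mu)\log L-C\log\log L.\tag{14}$$
Since $P^\star_\epsilon\le T^\star_\epsilon$, we may assume that $\pi$ is efficient at $\mu$. Put
$$g=\log\Gamma+r_a\log(\sqrt L/h^2)\in[0,2\log L],\qquad Y=L\mathbf 1\{\hat a=1\}+g\mathbf 1_{\mathcal E}.$$
By (13) and Lemma 11,
$$\mathbb E_\mu[e^{Y-\Lambda_a}]\le1+1+e^{L+g}\,\mathbb E_\mu[e^{-\Lambda_a};\mathcal E]\le C.$$
Jensen's inequality and Lemma 10 give
$$\mathbb E_\mu[\Lambda_a]\ge\mathbb E_\mu[Y]-C\ge(1-\delta)L+(1-C/\log L)g-C\ge L+g-C.$$
Inserting this in (10) proves (14).

Part (i) is the case $\Gamma=1$. For part (ii), take $\Gamma=\sqrt L/h^3$. By Lemma 12 and Markov's inequality, the condition on the $q_a$ fails on a set of measure at most $C/h$. ∎

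## D Privacy Analysis

We first analyze (6). Let $t_j>0$ be its terms and $\Sigma_m$ their partial sums, with empty sums equal to zero. Given the terms, elimination at count $m$ has probability
$$\frac1{1+\Sigma_{m-1}}-\frac1{1+\Sigma_m}=\frac{t_m}{(1+\Sigma_{m-1})(1+\Sigma_m)}.$$
Suppose that all terms from some index $j_0\le m$ onward are multiplied by $e^s$, with $s\ge0$. The numerator is multiplied by $e^s$, and the denominator by a number in $[1,e^{2s}]$. The probability thus changes by a factor in $[e^{-s},e^s]$. The same holds for the probability $1/(1+\Sigma_{\max I_a})$ of no elimination. Exchanging the two sequences covers multiplication by $e^{-s}$.

*Proof of Lemma 3.* Augment the transcript with the $J_i$, with $V$ if $K\ge3$, with the outcomes of the elimination rules, and with the noisy sums of the fallback. Fix an augmented transcript. It determines the arm and the phase of every reward, as well as the plan and the thresholds. Its density, as a function of the rewards, is a product with one factor per release.

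Change one reward. A fallback reward affects a single Laplace factor, by at most $e^\epsilon$.

Any other reward, say of arm $i$, has a weight $\lambda\in[0,1]$ in $\tilde S_i$. This weight is $1-1/(k\epsilon)$ for a pilot reward and $1$ otherwise. Apart from the factor of $J_i$, the reward affects at most one factor:

- For the leader with $K\ge3$, it affects the density of $V$, by at most $e^{\lambda\epsilon}$.
- For the leader with $K=2$, it multiplies all terms of the only elimination rule by $e^{\pm\lambda\alpha/\vartheta}$.
- For a challenger, it multiplies a final segment of the terms of that challenger's rule by $e^{\pm\lambda\gamma/\vartheta}$.

In the last two cases, the exponent is at most $\lambda\epsilon$ in absolute value, so the factor changes by at most $e^{\lambda\epsilon}$. A pilot reward also changes the factor of $J_i$ by at most $e^{1/k}$, and then $1/k+\lambda\epsilon=\epsilon$.

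The density therefore changes by at most $e^\epsilon$ in all cases. Integrating out the added variables proves the lemma. ∎

## E Concentration Results

We realize the rewards of each arm as an infinite i.i.d. sequence, independent of the other arms and of all the noise variables.

### E.1 Proof of Theorem 4

In round $j$ of the fallback, an estimate errs by more than $\varrho_j$ with probability at most $3e^{-L_j}$, by Hoeffding's inequality and the Laplace tail. The fallback is thus wrong with probability at most $\sum_j3Ke^{-L_j}\le\delta/2$.

Let $\lambda\in(0,1)^K$ be the true instance. Let $a$ be an optimal arm, let $v=\lambda_a$, and let $\ell$ be a suboptimal arm. It suffices to show that Step 5 recommends $\ell$ with probability at most $\delta/(2K)$.

Fix a plan $x$ with leader $\ell$. Define $\xi_i$, $V$ and $X_m$ by substituting $J_i=kx_i$ in (5). Let $\mathcal W$ be the event that Step 3 does not abort with these values. Given the rewards,
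$$\mathbb P(J_i=kx_i\mid\text{rewards})\le\tfrac12e^{1/2}e^{-|\xi_i|}\le e^{-|\xi_i|}.$$
Given everything except $\zeta_a$, the probability that (6) holds at some count is at most
$$\sum_{m\in I_a(x)}\min\{1,e^{(X_m-\chi_a)/\vartheta}\}=\sum_{m\in I_a(x)}e^{X_m-\chi_a}\phi(X_m-\chi_a),$$
where $\phi(t)=\min\{e^{-t},e^{(1/\vartheta-1)t}\}\le1$.

Put $p(x)=\mathbb P_\lambda(\hat\mu_i=x_i\text{ for all }i\notin\{\ell,a\})$. Since $\alpha,\gamma\le\epsilon$, the factor $e^{-|\xi_\ell|-|\xi_a|}$ absorbs the contribution of $\xi_\ell$ and $\xi_a$ to $e^{X_m}$. By independence of the arms, the probability that the plan is $x$ and that $a$ is eliminated is at most
$$p(x)e^{-\chi_a}\sum_{m\in I_a(x)}\mathbb E_\lambda\Big[e^{\alpha S_\ell(N)-\gamma S_a(m)-\Psi^\star_m}\,e^{\alpha Z/\epsilon}\,\mathbf 1_{\mathcal W}\,\phi(X_m-\chi_a)\Big],\tag{15}$$
with $Z=0$ when $K=2$. We bound each expectation in three steps.

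*Tilting.* Tilt the first $N$ rewards of $\ell$ by $\alpha$, and the first $m$ rewards of $a$ by $-\gamma$. The first exponential is replaced by the constant $\exp(N\psi_{\lambda_\ell}(\alpha)+m\psi_v(-\gamma)-\Psi^\star_m)$. Since $\lambda_\ell<v$, this constant is at most $e^{\Psi_m(v)-\Psi^\star_m}$.

*The challenger.* Under the tilted law, $S_a(m)-S_a(k^2)$ has mass function $\beta_{m-k^2,z}$. It is independent of the other variables involved, and it enters $X_m$ with coefficient $-\gamma$. Summing two geometric series gives
$$\sup_t\sum_{j\in\mathbb Z}\phi(t+j\gamma)\le2+\frac1{\gamma(1-\vartheta)}.$$
The conditional expectation of $\phi(X_m-\chi_a)$ is therefore at most the minimum in (7).

*The leader.* Let $K\ge3$. Given the rewards, $\mathcal W$ restricts $Z$ to an interval of length $2\epsilon w$. The product of $e^{\alpha t/\epsilon}$ and the density of $Z$ at $t$ is at most $1/2$. Also, $\mathbb E[e^{\alpha Z/\epsilon}]=(1-\alpha^2/\epsilon^2)^{-1}$. Hence the conditional expectation of $e^{\alpha Z/\epsilon}\mathbf 1_{\mathcal W}$ is at most $\kappa$. This is trivial for $K=2$.

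Thus (15) is at most $p(x)e^{-\chi_a(x)}\sum_mG_{a,m}(x,v)$. Both $p$ and $\chi_a$ are constant on a block. By (8), a block contributes at most $p(x)\delta/(2K(h+1)^2)$. For each value of the coordinates outside $\{\ell,a\}$, there are at most $(h+1)^2$ blocks, and the probabilities of these values sum to at most one. The total is at most $\delta/(2K)$.

For the tuned variant, the same argument applies with a single plan, $p=1$ and $\xi_i=0$. ∎

### E.2 Proof of Lemma 6

The lower bound is immediate from (8). Every $x'\in\mathcal B_a(x)$ is within $2/h$ of $\mu$, so its tilts converge uniformly to those of $\mu$. We have
$$\partial_v^2\psi_v(\theta)=-\frac{(e^\theta-1)^2}{(1-v+ve^\theta)^2},\qquad\text{hence}\qquad\Psi''_m\le-cL\ \text{ on }[0,1].\tag{16}$$
By (1), $\partial_ud(x,u)=-\partial_u\psi_u(\theta)$ at $\theta=\theta(x,u)$. Equation (3b) for $x'$ then gives $|\Psi'_m(u_a(x'))|\le Cw$ for $m\in I_a(x')$. Consequently,
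$$\Psi_m(v)-\Psi^\star_m\le Cw|v-u_a(x')|-cL|v-u_a(x')|^2.$$

Fix $v$, and call $x'$ *close* if $|v-u_a(x')|\le C_1h/\sqrt L$. For a large enough constant $C_1$, the last display is at most $-h^2$ when $x'$ is not close. The number of terms in (8) and the factor $\kappa$ are bounded by polynomials in $L$. The plans that are not close thus contribute $o(1)$ in total.

For a close plan, $z$ stays in a compact subset of $(0,1)$. Moreover, $m-k^2\ge cL$ because $n_a(\mu)>1/\epsilon$. Hence $\max_s\beta_{m-k^2,z}(s)\le C/\sqrt L$.

The sum over $m$ of the minimum in (7) is always at most $Cw$. It is at most $Ch$ when $\vartheta$ is bounded away from $1$. This is the case if $K\ge3$ and $a$ is unsaturated at $\mu$, and also if $K=2$ and both arms are unsaturated. For $K\ge3$, we always have $\kappa\le Cw$, and $\kappa\le C$ when the leader is unsaturated at $\mu$. In every case, a close plan satisfies
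$$\sum_mG_{a,m}(x',v)\le Ch^2L^{r_a/2}.$$

It remains to count the close plans. The tuned variant has at most one. DP-PE has at most $k^2\le CL$. If $\mu$ is regular, each of the at most $k$ values of $x'_1$ allows at most $Ch$ values of $x'_a$, which gives at most $Ch\sqrt L$ close plans. Therefore $M_a(x)\le Ch^3L^{r_a/2+\iota}$, and (8) concludes the proof. ∎

## F Divergence and Characteristic Time

For $x\ne u$, the divergence is given by one of two analytic *branches*. The KL branch is $\mathrm{kl}(x,u)$. The clipped branch is $\sigma\epsilon x-\psi_u(\sigma\epsilon)$, with $\sigma=\operatorname{sign}(x-u)$. By (1), with $\theta=\theta(x,u)$,
$$\partial_xd=\theta,\qquad\partial_ud=-\frac{e^\theta-1}{1-u+ue^\theta}.$$
Both derivatives are locally Lipschitz. Each branch has a positive second derivative in $u$ on $(0,1)$, so $d$ is locally strongly convex in $u$. Also, $d(x,u)\le\epsilon|x-u|<\epsilon$.

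### F.1 Proof of Lemma 1

On $(\mu_a,\mu_1)$, we have $A,B_a,B'_a>0$ and $A'<0$. Put
$$H_a=A-A'B_a/B'_a,\qquad\rho_a=A/B_a.$$
Then $\rho'_a<0$. Except at the at most two points where a branch changes,
$$H'_a=-\frac{B_a}{B'_a}\Big(A''-\frac{A'}{B'_a}B''_a\Big)<0.\tag{17}$$
Convexity gives $B_a(u)/B'_a(u)\le u-\mu_a$, so $H_a$ decreases from $A(\mu_a)$ to $0$. Let $U_a$ be its inverse. Then $\rho_a\circ U_a$ increases from $0$ to $\infty$ on $(0,A(\mu_a))$.

With $t=1/n_1$, equations (3a) and (3b) say that $u_a=U_a(t)$ and $n_a=-n_1A'(u_a)/B'_a(u_a)$. Equation (3c) becomes $\sum_a\rho_a(U_a(t))=1$, which has exactly one solution.

Suppose that a function is locally Lipschitz, and monotone in one variable with slope locally bounded away from zero. Then its root in that variable is locally Lipschitz in the others. Applied to $H_a(u)-t$, this shows that $U_a$ is locally Lipschitz in $(t,\mu)$. The slope of $\rho_a\circ U_a$ in $t$ is locally bounded away from zero, because $H_a$ is locally Lipschitz. A second application shows that $t$ is locally Lipschitz in $\mu$. Hence so are $u_a$ and $n_i$.

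Identity (4) follows from (3c). Taking $N=n$ gives $\sum_ay_a=\sum_in_i$. For a probability vector $p$, (4) gives $1\ge(\sum_ay_a)\min_aW_a(\mu,p)$. By convexity, (3a) and (3b) give $W_a(\mu,n)=1$, so equality holds for $p$ proportional to $n$. With (2), this proves the formula for $T^\star_\epsilon$. Finally,
$$1=W_a(\mu,n)\le\min\{n_1A(\mu_a),n_aB_a(\mu_1)\}<\epsilon\min\{n_1,n_a\}.\qquad∎$$

### F.2 Identifiability

**Lemma 13.** *Each $\mu\in\Theta$ is the center of a closed cube $Q\subset\Theta$ with the following property. If $a\ne1$ and $x,x'\in Q$ agree outside $\{1,a\}$, then*
$$\|x-x'\|\le C\big(\|n(x)-n(x')\|+|u_a(x)-u_a(x')|\big).$$

*Proof.* Take $Q$ small. For $x\in Q$ and $b\ne1$, the function $d(\cdot,u_b(x))$ then has slope in $[c,\epsilon]$ on the range of coordinate $1$, and slope in $[-\epsilon,-c]$ on the range of coordinate $b$.

If $K=2$, (3a) and (3c) give $d(x_i,u_2(x))=1/(n_1(x)+n_2(x))$ for both $i$. The claim follows from the slope bounds.

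Let $K\ge3$. Evaluate the minimum in $W_b(x',n(x'))=1$ at $u=u_b(x)$, and compare with (3a) for $x$. This gives
$$n_1(x)\big[d(x_1,u)-d(x'_1,u)\big]+n_b(x)\big[d(x_b,u)-d(x'_b,u)\big]\le C\|n(x)-n(x')\|.$$
For $b\notin\{1,a\}$, the second bracket vanishes, which bounds $x_1-x'_1$. Exchanging $x$ and $x'$ bounds $|x_1-x'_1|$. Taking $b=a$ then bounds $|x_a-x'_a|$ in the same way. ∎

### F.3 Proof of Lemma 5

Openness follows from the definition. If $K=2$, the equation $d(x_2,u_2)=d(x_1,u_2)$ and the slope bounds above give $|x_2-x'_2|\le C|u_2(x)-u_2(x')|$ when $x_1=x'_1$. Assume now that $K\ge3$, and fix $a\ne1$.

**Step 1: $u_a$ is not constant on any segment parallel to axis $a$.** Suppose that $u_a\equiv u$ on such a segment, parametrized by the mean $s$ of arm $a$. The function $\Phi(t)=\sum_{b\notin\{1,a\}}\rho_b(U_b(t))$ does not depend on $s$. Along the segment, the equations of Appendix F.1 read
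$$d(s,u)=D_0(t):=\frac{A(u)}{1-\Phi(t)},\qquad\partial_ud(s,u)=D_1(t):=\frac{|A'(u)|\,D_0(t)}{t-A(u)},\tag{18}$$
with $t>A(u)$. The first equation shows that $t$ is strictly monotone in $s$. After shrinking the segment, $t$ ranges over an open interval $J$ on which every divergence stays on a fixed branch.

For each $b\notin\{1,a\}$, keep these branches for $A$ and $B_b$, and decrease their argument to the zero $v_b$ of the branch of $B_b$. This zero is positive. It equals $\mu_b$ for the KL branch, and the clipped branch is increasing with value $-\epsilon\mu_b$ at $0$. Along the way, (17) remains valid, $H_b$ stays bounded, and $\rho_b$ increases to infinity.

Hence $\Phi|_J$ has an increasing analytic continuation to the right, which tends to infinity at a finite point. It reaches $1$ at some earlier point $t_1$. The corresponding continuations of $D_0$ and $D_1$ are analytic and positive on $(\inf J,t_1)$, and they tend to infinity at $t_1$.

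If $d(s,u)$ is on the clipped branch, then $\partial_ud(s,u)$ does not depend on $s$. So $D_1$ is constant, which is a contradiction.

On the KL branch, (18) gives $s=s(t):=u-u(1-u)D_1(t)$. This analytic function is smaller than $u$ and tends to $-\infty$ at $t_1$. Let $t_0<t_1$ be its first zero. By the identity theorem, $\mathrm{kl}(s(t),u)=D_0(t)$ on $(\inf J,t_0)$.

Every term of this identity except $s(t)\log s(t)$ is analytic at $t_0$. Thus, to the left of $t_0$, $\log s(t)$ agrees with a function that is meromorphic at $t_0$. This is impossible, since $\log s(t)$ diverges like a positive multiple of $\log(t_0-t)$.

**Step 2: almost every instance is regular.** Fix $\mu$. For each divergence in (3a)–(3c), choose a branch that is valid at the solution for $\mu$. The resulting system $H_b(u_b)=t$, $\sum_b\rho_b(u_b)=1$ is analytic. Its Jacobian in $((u_b)_b,t)$ is invertible, because $H'_b<0$ and $\rho'_b<0$. By the analytic implicit function theorem and continuity, $u_a$ is a continuous selection from finitely many distinct analytic functions on a ball around $\mu$.

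The zero set of a nonzero analytic function on a ball is relatively closed and has measure zero. Remove the points where two of these functions agree. Near each remaining point, $u_a$ coincides with one of them, say $f$. By Step 1, $\partial f/\partial x_a$ is not identically zero, so we may also remove its zeros.

At every point left, $u_a$ is locally analytic with $\partial u_a/\partial x_a\ne0$, which gives the inequality required for regularity. Countably many balls cover $\Theta$, and there are finitely many $a$. ∎

## G Upper Bound on the Expected Sample Complexity

We prove Theorem 7. Privacy and correctness are given by Lemma 3 and Theorem 4. Fix $\mu\in\Theta$, and let $\bar\chi_a$ be the deterministic upper bound of Lemma 6. We show that
$$\mathbb E_\mu[\tau]\le\sum_{a\ne1}y_a\bar\chi_a+O(1).\tag{19}$$
Since $\sum_ay_a=T^\star_\epsilon$ and $\frac12\sum_ay_ar_a=P^\star_\epsilon$, this gives all three bounds of the theorem.

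### G.1 The Good Event

Define
$$R=1+|Z|+\sum_a|\zeta_a|+\sum_i|\xi_i|+\frac1{\sqrt L}\sum_i\max_{m\le2T^\star_\epsilon(\mu)L}|S_i(m)-m\mu_i|.$$
We have $|\xi_i|\le|Z_i|+1/2$. With Hoeffding's maximal inequality, this gives $\mathbb P_\mu(R>t)\le Ce^{-ct}$ for all $t>0$. Hence $\mathbb E_\mu[R^2]\le C$, and the event $\mathcal G=\{R\le(\log L)^{3/2}\}$ fails with probability $o(L^{-3})$.

We work on $\mathcal G$, where $R\sqrt L=o(w)$. By (5), $\|\hat\mu-\mu\|\le CR/\sqrt L$. Thus $\hat\mu$ is a plan with leader $1$, and Lemma 6 applies to it.

By Lemma 1, the tilts of $\hat\mu$ differ from those of $\mu$ by $O(R/\sqrt L)$, and $Ln_i(\hat\mu)=Ln_i(\mu)+O(R\sqrt L)$. Also, $|V-N\hat\mu_1|\le CR\sqrt L<w$, so Step 3 does not abort.

### G.2 Linearization of the Statistic

Fix $a\ne1$ and let $u=u_a(\mu)$. Let $\Lambda_a(m)$ be the statistic (9) at $v=u$, computed from the first $N$ rewards of arm $1$ and the first $m$ rewards of arm $a$. For $m\in I_a(\hat\mu)$, put $D=|m-Ln_a(\mu)|/\sqrt L\le2h$. We claim that
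$$|X_m-\Lambda_a(m)|\le C(R+D)^2.\tag{20}$$
We pass from $X_m$ to $\Lambda_a(m)$ by three changes.

First, we remove the noise terms $\xi_1$, $\xi_a$ and $Z$. This costs $O(R)$.

Second, we replace $\Psi^\star_m$ by $\Psi_m(u)$. By (3b) and the estimates of Appendix G.1, $|\Psi'_m(u)|\le C(R+D)\sqrt L$. With (16), this gives $0\le\Psi^\star_m-\Psi_m(u)\le C(R+D)^2$.

Third, we replace the tilts of $\hat\mu$ by those of $\mu$. Let $i\in\{1,a\}$ have count $j$. If $|\operatorname{logit}\mu_i-\operatorname{logit}u|>\epsilon$, the two tilts are equal. Otherwise, the derivative of $\theta\mapsto\theta S_i(j)-j\psi_u(\theta)$ at $\theta(\mu_i,u)$ is $S_i(j)-j\mu_i=O(R\sqrt L)$. Its second derivative is $O(L)$, and the tilts differ by $O(R/\sqrt L)$. This change costs $O(R^2)$, which proves (20).

### G.3 Inversion of the Elimination Rule

By (9) and (3a), $\Lambda_a(m)=L+(m-Ln_a(\mu))B_a(u)+O(R\sqrt L)$. Together with (20) and Lemma 6, this gives, uniformly on $I_a(\hat\mu)$,
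$$X_m-\chi_a=(m-Ln_a(\mu))B_a(u)+O(R\sqrt L).$$
Condition (6) holds as soon as $X_m-\chi_a\ge\vartheta\zeta_a$. It cannot hold before some count $j$ satisfies $X_j-\chi_a\ge\vartheta(\zeta_a-\log(2w+1))$.

The window $I_a(\hat\mu)$ contains all integers within $O(R\sqrt L)$ of $Ln_a(\mu)$, because $R\sqrt L=o(w)$ and $n_a(\mu)>1/\epsilon$. Hence $a$ is eliminated at a count $N_a=Ln_a(\mu)+O(R\sqrt L)$, and $N_a-1$ also lies in the window.

Since (6) fails at $N_a-1$, we have $X_{N_a-1}<\chi_a+\vartheta\zeta_a$. The increments of $\Lambda_a$ are bounded, so (20) yields
$$\Lambda_a(N_a)\le\bar\chi_a+CR^2.\tag{21}$$
This holds for every challenger. In particular, the algorithm does not abort on $\mathcal G$.

### G.4 Proof of (19)

Let $\tau_0$ be the number of pulls made before Step 5 or an abort. It is a stopping time, and the definition of a plan gives $\tau_0\le CL^2$. Identity (10) holds at $\tau_0$, and the statistics at that time satisfy $|\Lambda_a|\le CL^2$. By (21),
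$$\mathbb E_\mu[\tau_0]\le\sum_{a\ne1}y_a\bar\chi_a+C\,\mathbb E_\mu[R^2]+CL^2\,\mathbb P_\mu(\mathcal G^c)=\sum_{a\ne1}y_a\bar\chi_a+O(1).$$

It remains to account for the fallback. Let $\Delta=\mu_1-\max_{a\ne1}\mu_a$. Once $2^j\ge CL$, we have $\varrho_j<\Delta/4$. Round $j$ then fails to stop only if some estimate errs by more than $\Delta/4$, which has probability at most $Ce^{-c2^j}$. The fallback therefore uses $O(L)$ pulls in expectation.

Its samples are fresh, and it is entered with probability at most $\mathbb P_\mu(\mathcal G^c)=o(L^{-3})$. It thus contributes $o(1)$ to $\mathbb E_\mu[\tau]$. This proves (19) and Theorem 7. ∎
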